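# Stackelberg Control in Congestion Games Is Universal: Exact Circuit Simulation and the Limits of Local Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which objectives a leader can face when setting tolls in a nonatomic congestion game. Up to rescaling, every piecewise-affine function computed by a circuit is *exactly* the equilibrium social cost of a polynomial-size routing game. The game has one commodity, an acyclic network, affine costs of slope one, and one tolled edge per input. With one toll, global optimization is therefore NP-hard, although a local minimum can be found in polynomial time. With two tolls, it is NP-hard to get within less than half the toll range of any local minimum, and high-precision Goldstein stationarity is CLS-hard. With many tolls, hardness persists at inverse-polynomial precision: under a cryptographic assumption, no efficient algorithm can approach an approximately Clarke stationary point, even when that point is unique. Goldstein stationary points of the same games can be found in polynomial time, so that guarantee cannot be upgraded, even by algorithms that know the whole network.

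## 1 Introduction

A road operator who charges tolls on some links must anticipate how drivers will reroute. The operator's objective, evaluated at the Wardrop equilibrium, can have a kink wherever a route enters or leaves use. Masiha, Elahi, Kiyavash and Thiran (2026) handle these kinks in combinatorial congestion games by treating the objective as an arbitrary Lipschitz function. Their zeroth-order method reaches a generalized Goldstein stationary point, where some average of nearby gradients is small.

An operator would prefer tolls that are locally optimal, or at least near a true stationary point. For black-box Lipschitz functions, this is out of reach (Kornowski and Shamir, 2022). Equilibrium objectives, however, come from a known network and a separable convex potential. We ask whether this structure permits a better guarantee, and show that it does not.

**Problem formulation.** One unit of demand travels from $s$ to $t$ in an acyclic network with $n$ edges. Edge $e$ has travel time $y_e+b_e$ at load $y_e$. The leader sets tolls $\theta\in\Theta=[0,r]^k$ on $k$ designated edges. The hyper-objective is the total cost at equilibrium, with or without toll payments. The lower level is perfectly conditioned, and its linear minimization oracle is a shortest-path computation.

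**Main challenge: congestion acts in both directions.** In a circuit, a gate does not affect its inputs. In an equilibrium, sensitivities are symmetric: if a toll on one edge moves the load of another, the converse also holds. Every gadget therefore disturbs the gadgets that feed it. Making the disturbance small is not enough for questions about local optimality. Two kinks that should cancel can drift apart and create a spurious local minimum.

**Prior work: many controls or approximate simulation.** Restricted tolling and capacity design are NP-hard when the number of controls grows with the input (Hoefer et al., 2008; Gairing et al., 2017). Equilibria can have exponentially many breakpoints as demand varies (Klimm and Warode, 2022). Closest to our construction, Scellier and Mishra (2025) approximate ReLU networks by electrical networks with resistors, ideal diodes and amplifiers. To our knowledge, neither exact simulation nor hardness for a fixed number of tolls was known for routing games. Appendix A discusses further related work.

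**Our approach: gates that look linear from outside.** We pair each nonlinear element with a copy that receives the opposite input. The sum of their states gives the absolute value of the input, while their difference is linear in it. Only the difference acts back on earlier gates. This feedback is linear, so ordinary edges can cancel it exactly.

**Contributions.**

- We prove exact universality (Theorem 3.1). Up to rescaling, the toll-inclusive hyper-objectives of these games are precisely the rational continuous piecewise-affine functions.
- We find the number of tolls at which optimization becomes NP-hard: one for global minima and two for local minima (Theorems 5.1 and 5.2).
- We show that with two tolls, the cost of Goldstein stationarity cannot be made polynomial in the bit length of the tolerances, unless CLS is solvable in polynomial time (Theorem 5.3).
- We separate Goldstein stationarity from proximity to Clarke stationarity at inverse-polynomial precision (Theorem 5.4). The hard objectives have a single stationary point and a slope bounded away from zero everywhere else.

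Section 2 defines the model. Section 3 gives the simulation, and Section 4 builds the circuits we need. Section 5 states the complexity results. The proofs are in Appendices B–D.

## 2 Problem Setting

We write $x_+=\max\{x,0\}$, coordinatewise for vectors, and $\operatorname{clip}(x;l,u)=\min\{\max\{x,l\},u\}$. The indicator of a statement $P$ is $[P]$, and $\mathbf e_i$ is a standard basis vector.

### 2.1 Unit-Slope Routing Games

A *unit-slope game* consists of an acyclic directed multigraph with $n$ edges, terminals $s,t$, rational numbers $b_e>0$, and tolled edges $e_1,\dots,e_k$. The strategies are the $s$–$t$ paths, and the demand is one. Edge costs are
$$c_e(y_e;\theta)=y_e+b_e+\theta_e,$$
where $\theta_{e_i}=\theta_i$ and $\theta_e=0$ on all other edges.

The equilibrium load $y^\star(\theta)$ is the unique minimizer of the strongly convex potential $\sum_e\big(y_e^2/2+(b_e+\theta_e)y_e\big)$ over unit flows (Beckmann et al., 1956). It is continuous and piecewise affine in $\theta$. We consider the social cost and the total travel time,
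$$\Phi(\theta)=\sum_e y^\star_e\,c_e(y^\star_e;\theta),\qquad \Phi^{\rm tt}(\theta)=\Phi(\theta)-\sum_{i=1}^k\theta_i\,y^\star_{e_i}.$$
Since $\Phi$ equals the cost of a shortest path at equilibrium, it is piecewise affine. The function $\Phi^{\rm tt}$ is piecewise quadratic.

A unit flow $y\ge0$ is the equilibrium if there are node potentials $\pi$ such that, for every edge $e=(u,v)$,
$$c_e(y_e;\theta)\ge\pi(v)-\pi(u),\quad\text{with equality if }y_e>0.\tag{1}$$
In that case $\Phi(\theta)=\pi(t)-\pi(s)$.

### 2.2 Solution Concepts

Let $\varphi\in\{\Phi,\Phi^{\rm tt}\}$. We write $\partial\varphi$ for the Clarke subdifferential, $N_\Theta$ for the normal cone, and $\Pi_\Theta$ for the Euclidean projection. The set $\partial_\rho\varphi(\theta)$ is the convex hull of the Clarke subgradients at points within Euclidean distance $\rho$ of $\theta$.

**Definition 2.1.** A point $\theta\in\Theta$ is

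- an *$\epsilon$-local minimum* if $\varphi'(\theta;u)\ge-\epsilon\|u\|_2$ for every feasible direction $u$;
- *$\epsilon$-Clarke stationary* if $\operatorname{dist}(0,\partial\varphi(\theta)+N_\Theta(\theta))\le\epsilon$;
- an *$(\epsilon,\rho,\eta)$-generalized Goldstein stationary point* (GGSP) if $\|\theta-\Pi_\Theta(\theta-\eta v)\|_2\le\eta\epsilon$ for some $v\in\partial_\rho\varphi(\theta)$.

All games constructed below have $b_e\le3n$ and $r\le1$. They satisfy the assumptions of Masiha et al. (2026) with growth and smoothness constants equal to one, and with polynomially bounded Lipschitz constants. With its prescribed stepsize, their algorithm therefore finds a GGSP in expectation using $\operatorname{poly}(n,1/\epsilon,1/\rho)$ shortest-path computations.

### 2.3 Circuits

A *circuit* has real inputs $\xi_1,\dots,\xi_k$. Each gate $j$ reads two earlier nodes $a,b$, possibly equal, and forms
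$$u_j=\sigma z_a+\sigma' z_b+\beta_j,\qquad\sigma,\sigma'\in\{0,\pm\tfrac12,\pm1\},\quad\beta_j\in\mathbb Q.$$
Its value is $z_j=u_j$ for a *linear gate* and $z_j=|u_j|$ for an *absolute gate*. Such circuits compute $\min$, $\max$, $\operatorname{clip}$ and dyadic multiples. They are thus ReLU networks in a convenient form.

A circuit is *normal* if every gate reads only the preceding layer, every node is read at most twice, and the output is a linear gate in the last layer. Inserting copy gates makes any circuit normal at polynomial cost. A circuit of depth $d$ also has a normal form of depth $O(d)$ and size $k+2^{O(d)}$: unfold it into a tree and distribute the inputs through binary trees of copy gates.

## 3 Exact Simulation of Circuits by Routing Games

**Theorem 3.1 (Exact universality).** *Let $g$ be computed by a normal circuit with $M$ nodes and depth $d$. Let $B\ge2$ bound the absolute values of all nodes on $[-1,2]^k$, and put $\gamma=2^{-6d-15}$. There is an acyclic network with $M\le n=O(M)$ edges, $k$ of them tolled, with the following property.*

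*For every rational $0<r\le1/(8Bn^2)$, there are free-flow times $b_e\in[1,3n]$ and a constant $C$ such that, for all $\xi\in[-1,2]^k$,*
$$\Phi(r\xi)=C+r\gamma\,g(\xi),\qquad y^\star_{e_i}(r\xi)=r\big(2-(1-2^{-15})\xi_i\big).\tag{2}$$
*The network, $b$ and $C$ are computable in polynomial time.*

A continuous piecewise-affine function on a cube is a maximum of minima of its affine pieces (Ovchinnikov, 2002). If the pieces are rational, a positive integer multiple of the function has a circuit. Hence, up to rescaling and an additive constant, the functions $\Phi$ are exactly the rational continuous piecewise-affine functions.

The construction has two stages, which are verified in Appendix B.

### 3.1 First Stage: From a Circuit to a Symmetric System

**Example 3.2 (A gate that looks linear).** Let $\phi(x)=x+x_+$, and suppose $\phi(x)=u$ and $\phi(x')=-u$. For $u\ge0$ we have $(x,x')=(u/2,-u)$. For $u\le0$ we have $(x,x')=(u,-u/2)$. In both cases,
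$$x+x'=-\tfrac12|u|,\qquad x-x'=\tfrac32u.\tag{3}$$

The first identity computes an absolute value. The second is a linear equation, so we may add multiples of it to the other gate equations. We use this freedom to make the system symmetric.

**Lemma 3.3 (Symmetric form of a circuit).** *Let $Q=2^{15}$. For the circuit of Theorem 3.1, one can compute matrices $E,D$ indexed by $\{0,\dots,N\}$, where $M\le N+1\le2M$. The matrix $D$ is diagonal with entries in $\{0,1\}$. The matrix $E$ is symmetric, $QE$ is integral, and $\sum_j|E_{ij}|\le1/2$ for all $i$.*

*For every rational $\tau>0$ there is a polynomial-time computable map $\xi\mapsto x(\xi)$ such that, on $[-1,2]^k$:*

1. *$x_i=\tau\xi_i$ for $1\le i\le k$, and $x_0=\tau2^{-6d}g(\xi)$;*
2. *$\|x\|_\infty\le\tau B$;*
3. *the vector $(I-E)x+Dx_+-\tau\sum_{i=1}^k\xi_i\mathbf e_i$ does not depend on $\xi$.*

### 3.2 Second Stage: From a Symmetric System to a Network

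We use the double cover that turns a diagonally dominant matrix into a graph Laplacian (Gremban, 1996). Create nodes $i^-,i^+$ for each variable, ordered as
$$s=0^-<1^-<1^+<\dots<N^-<N^+<0^+=t.$$
Every edge points forward in this order. There are four kinds of edges.

- **Backbone.** For each $i$, join both of $i^\pm$ to both of $(i+1)^\pm$, with indices modulo $N+1$.
- **Couplings.** For $i<j$ with $E_{ij}>0$, put $2Q|E_{ij}|$ parallel edges on each of the pairs $\{i^+,j^+\}$ and $\{i^-,j^-\}$. If $E_{ij}<0$, use the pairs $\{i^+,j^-\}$ and $\{i^-,j^+\}$ instead.
- **Rungs.** Add $H_i=Q\big(1-E_{ii}-\sum_{j\ne i}|E_{ij}|\big)-2\ge1$ edges from $i^-$ to $i^+$. For $1\le i\le k$, one of them is the tolled edge $e_i$.
- **Switches.** If $D_{ii}=1$, add $Q$ further edges from $i^-$ to $i^+$.

We choose the free-flow times so that the potential of $i^\pm$ is a constant plus $\pm x_i$. Each switch then carries load $2(x_i)_+$, and all other edges stay in use. Flow conservation reduces to part 3 of Lemma 3.3.

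**Remark 3.4 (Capacity control).** By (2), the toll $r\xi_i$ has the same effect as changing the slope of $e_i$ from one to $1+\xi_i/(2-(1-1/Q)\xi_i)$. This is a smooth, strictly increasing change of variable on $[0,1]$. Universality therefore also holds, after this reparametrization, for total travel time when the leader controls $k$ capacities within given intervals.

## 4 Implementing Discrete Computations

The next lemma turns a function on an exponentially fine grid into a small circuit. It combines bit extraction (Bartlett et al., 1998) with the separated subgrids of Yarotsky (2018). In dimension two, we split each grid square along the direction $(1,1)$.

**Lemma 4.1 (Exact interpolation).** *Let $k\in\{1,2\}$ and $m\ge2$. Given a Boolean circuit for $G:\{0,\dots,2^m\}^k\to\mathbb Z_{\ge0}$, one can construct in polynomial time a circuit with dyadic constants that computes the piecewise-affine interpolant of $G$ on $[0,2^m]^k$.*

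The following form of Theorem 3.1 treats both objectives at once.

**Lemma 4.2 (Reduction principle).** *Given a circuit for $g$ and a rational $\delta>0$, one can construct in polynomial time a unit-slope game and numbers $r,\gamma>0$ and $C$ such that each $\varphi\in\{\Phi,\Phi^{\rm tt}\}$ satisfies*
$$\varphi(r\xi)=C+r\gamma\big(g(\xi)+q(\xi)\big)\quad\text{on }[-1,2]^k.$$
*Here $q$ is a polynomial of degree at most two with $q(0)=0$ and $\|\nabla q\|_1\le\delta$. If the circuit has depth $O(\log k)$, and its node values and $1/\delta$ are polynomially bounded in $k$, then $r,\gamma\ge n^{-O(1)}$.*

Both lemmas are proved in Appendix C.

## 5 Complexity Analysis

Every result in this section holds for both $\Phi$ and $\Phi^{\rm tt}$, on unit-slope games with $\Theta=[0,r]^k$. The algorithm receives the complete description of the game. The proofs are in Appendix D.

### 5.1 One Toll: Global Optimality

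**Theorem 5.1 (One toll).** *Let $k=1$.*

1. *The hyper-objective can have $2^{\Omega(n)}$ strict local minima.*
2. *Deciding whether its minimum is at most a given rational number is NP-hard.*
3. *An exact local minimum can be found in polynomial time.*

### 5.2 Two Tolls: Local Optimality and Stationarity

**Theorem 5.2 (Local minima with two tolls).** *For $k=2$, it is NP-hard to find a point at $\ell_\infty$-distance less than $r/2$ from a local minimum.*

The distance is best possible, because the center of $\Theta$ is within $r/2$ of every feasible point.

**Theorem 5.3 (Goldstein stationarity with two tolls).** *For $k=2$, finding an $(\epsilon,\rho,\eta)$-GGSP, with the three parameters given in binary, is CLS-hard.*

Here CLS $=$ PPAD $\cap$ PLS is the class that captures gradient descent (Fearnley et al., 2023).

These reductions use exponentially small differences in the objective. For fixed $k$ this is unavoidable, since grid search attains additive error $\epsilon$ in time polynomial in the input size and $1/\epsilon$. The next result needs no such precision.

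### 5.3 Many Tolls: Hardness at Inverse-Polynomial Precision

An instance of *Sink-of-Verifiable-Line* (SVL) consists of Boolean circuits $S,V$, a string $v_0$, and an integer $T$ in binary. The promise is that, for $0\le t\le T$, we have $V(t,v)=1$ exactly when $v=S^t(v_0)$. The task is to find $S^T(v_0)$. The problem goes back to Abbot et al. (2004). It is hard on average under subexponentially secure indistinguishability obfuscation and injective one-way functions (Bitansky et al., 2015).

**Theorem 5.4 (Limits of the Goldstein guarantee).** *There is a constant $c$ such that the following hold for games with $b_e\le3n$, $n^{-c}\le r\le1$, and tolerance $\epsilon=n^{-c}$.*

1. *It is NP-hard to find a point at $\ell_\infty$-distance less than $r/4$ from an $\epsilon$-local minimum.*
2. *SVL reduces in polynomial time to finding a point at $\ell_\infty$-distance less than $r/4$ from an $\epsilon$-Clarke stationary point. This holds even if the global minimizer is the only such point.*

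On these same games, a GGSP can be found in polynomial time for any inverse-polynomial tolerances. If SVL is hard, such points cannot reliably lie near the true stationary point. Nor does the absence of spurious stationary points make the leader's problem tractable.

The free-flow times in part 2 are rationals with polynomially many bits. We do not know whether SVL can be replaced there by a CLS-complete problem.

## A Related Work

**Tolls and network design.** The reductions of Hoefer et al. (2008), Bhaskar et al. (2014), Harks et al. (2015) and Gairing et al. (2017) concern global optimality and use a growing number of controls. Disser and Skutella (2015) encode NP-hard questions in the exponentially long run of the successive shortest path algorithm. Theorem 3.1 lets us prescribe the entire parametric objective, for any number of parameters. Our lower bounds apply both to zeroth-order methods and to methods that differentiate through the equilibrium solver (Sakaue and Nakamura, 2021).

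**General bilevel programs.** Sugishita and Carvalho (2025) prove analogues of parts 2 and 3 of Theorem 5.1 for bilevel linear programs with one upper-level variable. Finding local minima in growing dimension is NP-hard for quadratic programs (Ahmadi and Zhang, 2022) and bilevel linear programs (Prokopyev and Ralphs, 2024). Hempel et al. (2015) and Bolte et al. (2025) prove representation theorems for parametric and bilevel programs. These works may choose the lower-level constraints or objective freely. Our lower level is a Euclidean projection onto a unit-flow polytope.

**Circuits as energy minimizers.** Scellier and Mishra (2025) and Fearnley et al. (2024) weaken feedback through geometrically decreasing weights, which leaves a small error at each gate. Gu et al. (2020) encode activations exactly by Fenchel–Young gaps, which are generally not jointly convex. The pairing in (3) can be read as adding two such gaps whose conjugate terms sum to a quadratic.

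**Nonsmooth stationarity.** Kornowski and Shamir (2022) prove oracle lower bounds for approaching stationary points by hiding a narrow cone of descent. Kornowski (2026) gives tight first-order oracle bounds for Goldstein stationarity. A hidden direction does not obstruct an algorithm that can read the instance. Our proof of Theorem 5.4 borrows their cone and arranges copies of it in a binary counter, so that each direction is easy to verify but hard to compute. Hubáček and Yogev (2017) used SVL to prove hardness of continuous local search at exponentially small tolerance.

## B Proofs for Section 3

### B.1 Proof of Lemma 3.3

**Step 1: the variables.** Put $\omega=2^{-6}$, and let $\tau_j=\tau\omega^l$ for a node $j$ in layer $l$. An input or linear gate receives one variable, $x_j=\tau_jz_j$. An absolute gate receives two,
$$x_j=\phi^{-1}(\tau_ju_j),\qquad x_{j'}=\phi^{-1}(-\tau_ju_j),$$
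and $D$ marks exactly these variables. Number the inputs $1,\dots,k$ and the output $0$. Parts 1 and 2 follow, since $|\phi^{-1}(u)|\le|u|$.

By (3), the quantity $\tau_az_a$ equals $x_a$ or $-2(x_a+x_{a'})$ for each node $a$. Every gate reads only the preceding layer, so
$$\tau_ju_j=\langle w_j,x\rangle+\tau_j\beta_j$$
for a vector $w_j$ with entries in $(\omega/2)\mathbb Z$ and $\|w_j\|_1\le8\omega$. Each node is read at most twice, so $\sum_j|(w_j)_i|\le4\omega$ for every variable $i$.

**Step 2: two identities.** For a linear gate, set $p_j=\mathbf e_j$ and $\kappa_j=1$. For an absolute gate, set $p_j=\mathbf e_j-\mathbf e_{j'}$ and $\kappa_j=3/2$. The definition of $x$ and equation (3) give
$$x+Dx_+-\sum_jp_j\big(\langle w_j,x\rangle+\tau_j\beta_j\big)=\tau\sum_{i=1}^k\xi_i\mathbf e_i,\tag{4}$$
$$\langle p_j,x\rangle-\kappa_j\big(\langle w_j,x\rangle+\tau_j\beta_j\big)=0\quad\text{for every gate }j.\tag{5}$$

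**Step 3: symmetrization.** Multiply (5) by the vector $w_j$, sum over the gates, and subtract from (4). The result is
$$(I-E)x+Dx_+-\tau\sum_{i=1}^k\xi_i\mathbf e_i=\sum_j\tau_j\beta_j(p_j-\kappa_jw_j),$$
where
$$E=\sum_j\big(p_jw_j^\top+w_jp_j^\top-\kappa_jw_jw_j^\top\big).$$
This proves part 3. The matrix $E$ is symmetric, and its entries lie in $(\omega^2/8)\mathbb Z=Q^{-1}\mathbb Z$. The vectors $p_j$ have disjoint supports, so each absolute row sum is at most $8\omega+8\omega+48\omega^2<1/2$. ∎

### B.2 Proof of Theorem 3.1

Use the network of Section 3.2. Its degrees are bounded by a constant, and the backbone has $4(N+1)$ edges. Hence $M\le n=O(M)$. Call an edge *ordinary* if it is neither tolled nor a switch. Apply Lemma 3.3 with $\tau=r/(2Q)$, and put $\theta=r\xi$ and $\psi(i^\pm)=\pm x_i(\xi)$.

**Step 1: a signal flow with constant imbalance.** For $e=(u,v)$, define
$$f_e(\xi)=\begin{cases}\psi(v)-\psi(u)&\text{if $e$ is ordinary},\\ 2(x_i)_+&\text{if $e$ is a switch of variable }i,\\ 2r+2x_i-\theta_i&\text{if }e=e_i.\end{cases}$$
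On a tolled edge, $f_{e_i}=r(2-(1-1/Q)\xi_i)\in(0,3r]$. Therefore $\|f\|_\infty\le2rB$.

An ordinary edge between $u$ and $v$ contributes $\psi(v)-\psi(u)$ to the net inflow at $v$, whichever way it points. The contributions to the net inflow at $i^+$ are:

- $4x_i$ from the backbone;
- $2Q\sum_{j\ne i}\big(|E_{ij}|x_i-E_{ij}x_j\big)$ from the couplings;
- $2H_ix_i$ from the rungs, plus $2r-\theta_i$ if $i$ is an input;
- $2QD_{ii}(x_i)_+$ from the switches.

Their sum is
$$2Q\big((I-E)x+Dx_+\big)_i+[1\le i\le k]\,(2r-\theta_i).$$
Since $\theta_i=2Q\tau\xi_i$, part 3 of Lemma 3.3 shows that this sum does not depend on $\xi$. The net inflow at $i^-$ is its negative.

**Step 2: completion to a unit flow.** Fix a spanning tree of the backbone. For each edge $e=(u,v)$, send $f_e(0)$ from $v$ back to $u$ along the tree, allowing signed flow. Call the total flow $\zeta$. Then $\|\zeta\|_\infty\le2nrB$, and $f(0)+\zeta$ is a circulation. By Step 1, $f(\xi)+\zeta$ is a circulation for every $\xi$. Moreover,
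$$\|f(\xi)+\zeta\|_\infty\le4nrB\le\frac1{2n}.$$

Within the backbone, every node is reachable from $s$ and can reach $t$. Each ordinary edge thus lies on an $s$–$t$ path of ordinary edges. Averaging one such path per edge gives a unit flow $\bar y$ that is at least $1/n$ on ordinary edges and zero elsewhere. Hence
$$y(\xi)=\bar y+\zeta+f(\xi)$$
is a nonnegative unit flow.

**Step 3: the equilibrium certificate.** Let $h(v)$ be three times the position of $v$ in the node order. For $e=(u,v)$, set
$$b_e=h(v)-h(u)-\begin{cases}\bar y_e+\zeta_e&\text{if $e$ is ordinary},\\0&\text{if $e$ is a switch},\\2r&\text{if $e$ is tolled}.\end{cases}$$
The subtracted term lies in $[0,2]$, so $1\le b_e\le3n$. None of these numbers depends on $\xi$.

Take $\pi=h+\psi$. On ordinary and tolled edges, substitution gives $c_e=\pi(v)-\pi(u)$. On a switch,
$$c_e-\big(\pi(v)-\pi(u)\big)=2(x_i)_+-2x_i.$$
This is nonnegative, and it vanishes when the switch carries flow. Thus (1) holds and $y(\xi)=y^\star(r\xi)$. Finally,
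$$\Phi(r\xi)=h(t)-h(s)+2x_0=h(t)-h(s)+r\,2^{-6d-15}g(\xi).\qquad∎$$

## C Proofs for Section 4

### C.1 Proof of Lemma 4.1

The interpolant is $\sum_vG(v)\Lambda(x-v)$, where
$$\Lambda(x)=\big(1-\max\{0,x_1,\dots,x_k\}+\min\{0,x_1,\dots,x_k\}\big)_+.$$
It suffices to compute the part of this sum with $v\equiv o\pmod4$, for each $o\in\{0,1,2,3\}^k$.

**Step 1: a periodic hat function.** Let $W(u)=\operatorname{dist}(u,4\mathbb Z)$. For $|u|\le2^{m+3}$, compute it by starting from $|u|$ and applying the folds $u\mapsto2^l-|u-2^l|$ for $l=m+2,\dots,1$. Define
$$h_o(x)=\min\Big\{\Lambda\big((W(x_i-o_i+1)-1)_{i\le k}\big),\ \min_i\big(1-W(x_i-o_i)\big)_+\Big\}.$$
If $\|x-v\|_\infty\le1$ for some $v\equiv o$, the first argument is $\Lambda(x-v)$ and does not exceed the second. Otherwise the second argument is zero. Hence $h_o(x)=\sum_{v\equiv o}\Lambda(x-v)$.

**Step 2: reading the grid point.** Suppose $h_o(x)>0$. Let $v\equiv o$ be the unique grid point with $\|x-v\|_\infty<1$. Start from $u=x_i-o_i+2$. For $l=m,\dots,2$, compute $\chi_l=\operatorname{clip}(u-2^l;0,1)$ and replace $u$ by $u-2^l\chi_l$. Throughout, $u\in4\mathbb Z+(1,3)$, so the $\chi_l$ are exactly the binary digits of $v_i-o_i$.

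Evaluate the Boolean circuit for $G$ using $\min$, $\max$ and $z\mapsto1-z$. Its outputs $G_l(x)$ always lie in $[0,1]$, and they are the bits of $G(v)$ when $h_o(x)>0$. The required partial sum is therefore $\sum_l2^l\min\{h_o(x),G_l(x)\}$. ∎

### C.2 Proof of Lemma 4.2

Make the circuit normal, preserving logarithmic depth when it has it. In general, $B=2^d(2+\max_j|\beta_j|)$ bounds its nodes. Use the polynomial bound instead when one is given. Apply Theorem 3.1 with
$$r=\min\Big\{\frac1{8Bn^2},\frac{\gamma\delta}{4k}\Big\}.$$
For $\Phi$, take $q=0$. For $\Phi^{\rm tt}$, equation (2) gives
$$q(\xi)=-\frac r\gamma\sum_i\xi_i\big(2-(1-1/Q)\xi_i\big).$$
Each partial derivative has absolute value at most $4r/\gamma\le\delta/k$. The last claim follows from $\gamma=2^{-6d-15}$ and $n\ge k$. ∎

## D Proofs for Section 5

### D.1 Proof of Theorem 5.1

**Part 1.** Let $g$ be the $m$-fold composition of $z\mapsto|2z-1|$, a sawtooth as in Telgarsky (2016). It has a normal circuit with $O(m)$ nodes. Its slopes are $\pm2^m$, and it has $2^{m-1}$ zeros in $(0,1)$. With $\delta=1/2$ in Lemma 4.2, each zero is a strict local minimum of $g+q$. The circuit is already normal, so $n=O(m)$.

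**Part 2.** Take a Boolean formula on $m\ge2$ variables. Put $G(v)=0$ if $v<2^m$ and the bits of $v$ satisfy the formula, and $G(v)=1$ otherwise. Let $\widehat G$ be the interpolant from Lemma 4.1, and set
$$g_1(\xi)=2\widehat G(2^m\xi)-1.\tag{6}$$
With $\delta=1/2$, the minimum of $g_1+q$ on $[0,1]$ is at most $-1/2$ if the formula is satisfiable, and at least $1/2$ otherwise. Comparing $\min\varphi$ with $C$ thus decides satisfiability.

**Part 3.** Convex quadratic programming evaluates $\varphi$ exactly in polynomial time (Kozlov et al., 1980). For a fixed support, the equilibrium conditions (1) are linear in $(y,\pi,\theta)$. Hence all breakpoints, and the endpoints of $\Theta$, have denominators at most $2^\beta$ for a polynomially bounded $\beta$.

Set $\varphi=+\infty$ outside $\Theta$. Maintain an interval whose midpoint has a finite value no larger than the values at its endpoints, starting with $[-2r,2r]$. Choose the best of the midpoint and the two quarter points as the new midpoint, and halve the length. This preserves the invariant.

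After polynomially many steps, the length is below $2^{-2\beta}$. The interval then contains at most one rational with denominator at most $2^\beta$, which continued fractions find. So $\varphi$ has at most two quadratic pieces on the interval, and we can interpolate and minimize them exactly. By the invariant, some minimizer lies in the interior of the interval. It is a local minimum on $\Theta$. ∎

### D.2 Proof of Theorem 5.2

Put $\sigma=\xi_1+\xi_2$. In the circuit for (6), use $\xi_1$ as the input and replace every constant $\beta_j$ by $\beta_j\sigma$. The gates are positively homogeneous, so on $[0,1]^2$ the new circuit computes
$$g(\xi)=\sigma\,g_1(\xi_1/\sigma),\qquad g(0)=0.$$
Apply Lemma 4.2 with $\delta=1/2$. A point cannot be a local minimum of $g+q$ if it has a feasible direction $u$ with $\|u\|_\infty\le1$ and $g'(\xi;u)\le-1$.

If the formula is unsatisfiable, then $g=\xi_1+\xi_2$. The origin is then the only local minimum.

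Suppose the formula is satisfiable and $\|\xi\|_\infty<1$. There are three cases.

- If $\xi=0$, choose $w$ with $g_1(w)=-1$. The direction $(w,1-w)$ has derivative $-1$.
- If $g_1(\xi_1/\sigma)=\pm1$, the direction $\mp\xi/\sigma$ has derivative $-1$.
- Otherwise, $\xi_1/\sigma$ lies strictly between two grid points with different values. Then $\xi$ is interior, and one of the directions $\pm(1,-1)$ has derivative $-2^{m+1}$.

Every local minimum therefore has $\|\theta\|_\infty=r$. A point at distance less than $r/2$ from a local minimum has norm below $r/2$ exactly when the formula is unsatisfiable. ∎

### D.3 Proof of Theorem 5.3

Fearnley et al. (2023) prove that the following promise problem is CLS-hard. We are given $\epsilon_0>0$, $L\ge1$, and a function $f$ on $K=[0,1]^2$ with $L$-Lipschitz gradient. Both $f$ and $\nabla f$ can be evaluated at rational points in polynomial time. The task is to find $\xi\in K$ with $\operatorname{dist}(0,\nabla f(\xi)+N_K(\xi))\le\epsilon_0$.

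**Step 1: a circuit with nearly the same gradients.** Let $h=2^{-m}$. Round the values of $f$ on the grid of spacing $h$ to multiples of $h^2$, and add a constant to make them nonnegative. Lemma 4.1 gives a circuit for their interpolant $g_0$. On each triangle, the partial derivatives of $g_0$ are difference quotients along its axis-parallel sides. They differ from those of $f$ by $O(Lh)$.

Extend $g_0$ to $[-1,2]^2$ by the circuit
$$g(\xi)=2g_0(\Pi_K\xi)-g_0(2\Pi_K\xi-\xi).$$
Almost everywhere, $\partial_ig$ equals $\partial_ig_0$ at the reflected point if $\xi_i\notin[0,1]$. If $\xi_i\in[0,1]$, it equals twice $\partial_ig_0$ at the projected point minus $\partial_ig_0$ at the reflected point. Consequently, for $\xi\in K$, every element of $\partial_hg(\xi)$ is within $O(Lh)$ of $\nabla f(\xi)$.

**Step 2: recovering a solution.** Apply Lemma 4.2 with $\delta=h$, and choose $(\epsilon,\rho,\eta)=(\gamma h,\,rh,\,r/\gamma)$. If $r\xi$ is a GGSP, then $\|\xi-\Pi_K(\xi-v)\|_2\le h$ for some $v$ within $O(Lh)$ of $\nabla f(\xi)$.

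Put $\xi^+=\Pi_K(\xi-\nabla f(\xi))$. The projection is nonexpansive, so $\|\xi-\xi^+\|_2=O(Lh)$. Also, $\xi-\nabla f(\xi)-\xi^+\in N_K(\xi^+)$. It follows that
$$\operatorname{dist}\big(0,\nabla f(\xi^+)+N_K(\xi^+)\big)\le(1+L)\|\xi-\xi^+\|_2=O(L^2h).$$
This is at most $\epsilon_0$ for a polynomially bounded $m$. ∎

### D.4 Proof of Theorem 5.4

We work in the coordinates $z=4\xi-2\in[-2,2]^k$ and write $\|\cdot\|$ for the $\ell_\infty$-norm.

**Step 1: Boolean formulas without amplification.** Let $P$ be a Boolean formula in the signs of real signals $s_1,\dots,s_p$. Replace AND, OR and NOT by $\min$, $\max$ and negation, and call the resulting function $\widetilde P$. Suppose all $|s_i|\ge\lambda>0$. By induction on the formula, $\widetilde P\ge\lambda$ when $P$ is true, and $\widetilde P\le-\lambda$ when $P$ is false. Hence
$$\lambda\,[P]=\min\{\lambda,\widetilde P_+\}\qquad\text{whenever }0\le\lambda\le\min_i|s_i|.\tag{7}$$
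Both sides vanish when $\lambda=0$, so the sign assigned to zero is irrelevant.

**Step 2: proof of part 1.** For a 3-CNF formula $P$ on $k$ variables, let
$$g(z)=\|z\|-2\min_h|z_h|\cdot[P(\operatorname{sign}z)].$$
By (7), this has a circuit of depth $O(\log k)$ with bounded values.

Consider a point $z\ne0$ that is not a positive multiple of a satisfying sign vector. If the second term vanishes, moving towards the origin decreases $g$ at rate one. If it does not vanish, shrinking the coordinates of largest magnitude does the same. Next, at $z=\lambda a$ with $a$ satisfying and $0\le\lambda<2$, the direction $a$ decreases $g$ at rate one. All these directions can be taken with $\ell_\infty$-norm one.

Apply Lemma 4.2 with $\delta=1$, and let $\epsilon<\gamma/\sqrt k$. If $P$ is unsatisfiable, the center of $\Theta$ is the only $\epsilon$-local minimum. If $P$ is satisfiable, all $\epsilon$-local minima are corners. The center is at distance $r/2$ from every corner, which proves part 1.

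**Step 3: a verifiable line of logarithmic depth.** We make each step of an SVL instance local, as Rubinstein (2016) does for End-of-Line. Put $v_t=S^{\min\{t,T\}}(v_0)$. Take one Boolean circuit that, on input $(t,v)$, tests whether $v=v_t$ and, if so, outputs $v_{t+1}$. Let $\mathrm{tr}_t$ list the bits of $v_t$ followed by all gate values on input $(t,v_t)$, in topological order. Pad the circuit so that this list has length $R$, a power of two.

For $0\le i<R$, let $a_{Rt+i}$ consist of $\mathrm{tr}_t$, the first $i$ bits of $\mathrm{tr}_{t+1}$, and zeros up to length $2R$. We encode its bits by $\pm1$. Choose $m$ minimal with $2^{m-1}\ge RT$. Then $a_{2^{m-1}}$ begins with the SVL solution.

To verify $a_{Rt+i}$, check the filled gates, the accepting bit of the first half, the copied bits and the padding. These checks run in parallel. To compute the next string, fill one more bit. If this completes the second half, move it to the first half and clear the second.

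Incrementing and comparing integers take logarithmic depth. We therefore obtain formulas $\widehat V,\widehat S$ of logarithmic depth such that, for $0\le t<2^m$,
$$\widehat V(t,a)=1\iff a=a_t,\qquad\widehat S(t,a_t)=a_{t+1}.$$
The string $a_0$ is computable in polynomial time.

**Step 4: the objective.** Let $k=2Rm$, and split $z$ into registers $z_1,\dots,z_m\in\mathbb R^{2R}$. Choose a power of two $\nu\in(1/(8m),1/(4m)]$, and put $A_j=(\nu/2)^{j-1}$. Define
$$\Delta_j=\|z_j\|-A_j/2,\qquad\chi_j=[\Delta_j>0],\qquad t_j=2^{m-j}+\sum_{i<j}\chi_i2^{m-i}.$$
The bits $\chi_j$ form a binary counter, and register $j$ has target $a_{t_j}$. Its alignment with the target is
$$\mu_j=\min_h\,(a_{t_j})_h\,z_{jh}.$$
Next, set
$$\alpha_1=1,\qquad\alpha_j=\nu\min_{i<j}|\Delta_i|\ \ (j>1),\qquad\ell=\nu\min\Big\{\min_i|\Delta_i|,\ \min_{i:\chi_i=1}(\mu_i)_+\Big\},$$
where an empty minimum is $+\infty$. Put $\ell_j=\ell$ if $j$ is the largest index with $\chi_j=0$, and $\ell_j=0$ otherwise. The objective is
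$$g(z)=\sum_{j=1}^m\Big(\|z_j\|-2\operatorname{clip}(\mu_j;-\ell_j,\alpha_j)\Big).\tag{8}$$
Each term has a cone of descent around its target. A positive $\ell_j$ extends that cone past the origin.

**Step 5: $g$ has a circuit of logarithmic depth.** Write
$$\operatorname{clip}(\mu_j;-\ell_j,\alpha_j)=\min\{(\mu_j)_+,\alpha_j\}-\min\{(-\mu_j)_+,\ell_j\}.$$
Let $\underline z_j=\min_h|z_{jh}|$ and $\Delta=\min_i|\Delta_i|$. Let $P_j$ be the formula $\widehat V(t_j,\operatorname{sign}z_j)$, whose signals are $\Delta_1,\dots,\Delta_{j-1}$ and the entries of $z_j$. Since $(\mu_j)_+=\underline z_j[P_j]$,
$$\min\{(\mu_j)_+,\alpha_j\}=\min\{\underline z_j,\alpha_j\}\,[P_j],$$
$$\ell=\nu\min_i\Big(\Delta\,[\chi_i=0]+\min\{\Delta,\underline z_i\}\,[\chi_i=1\text{ and }P_i]\Big).$$
Equation (7) applies to each of these products.

The remaining term is
$$\min\{(-\mu_j)_+,\ell_j\}=\max_{h,\ \sigma=\pm1}\ \min\{\ell,(-\sigma z_{jh})_+\}\,\big[j\text{ is the last zero digit and }(a_{t_j})_h=\sigma\big].$$
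Suppose $\ell>0$ and $j$ is the last zero digit. With $t=\sum_i\chi_i2^{m-i}$, we have $t_j=t+1$. If $t=0$, then $a_t$ is known. Otherwise, let $l$ be the last index with $\chi_l=1$. Then $t_l=t$ and $\mu_l>0$, so $a_t=\operatorname{sign}z_l$.

Using $\widehat S$, the bracket is therefore a formula of logarithmic depth in the signals $\Delta_i$ and $\max\{z_{ih},-\Delta_i\}$. When $\ell>0$, all these signals have magnitude at least $\ell$, and the latter has the sign of $z_{ih}$ if $\chi_i=1$. So (7) applies again. The resulting circuit has depth $O(\log k)$, and its values are $O(m)$ on the domain of Lemma 4.2.

**Step 6: registers interact weakly.** Vary only $z_j$ along a segment. While $\chi_j$ is constant, all targets are constant, and every $\alpha_i$ and $\ell_i$ is $\nu$-Lipschitz. When $\chi_j$ changes, $\Delta_j=0$. At that point every $\ell_i$ vanishes, and so does $\alpha_i$ for every $i>j$. Only the targets with $i>j$ change, and their clipped terms are zero there.

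It follows that every $\alpha_i$ and $\ell_i$ is continuous, and that every term of (8) with $i\ne j$ is $2\nu$-Lipschitz in $z_j$. In term $j$, the variation of $\ell_j$ contributes a rate of at most $2\nu$. Together, these effects have rate at most $2m\nu\le1/2$.

**Step 7: there is only one stationary point.** Let $z^\star$ be the point with $\chi_j=1$ and $z_j=A_ja_{t_j}$ for all $j$. Fix $z\ne z^\star$ in $[-2,2]^k$.

Let $j$ be the first index with $z_j\notin\{0,A_ja_{t_j}\}$. If there is none, let $j$ be the last index with $z_j=0$; in this case $\ell_j>0$. In both cases, $|\Delta_i|=A_i/2$ for all $i<j$. Hence $\alpha_j=A_j$, and the target $a=a_{t_j}$ is constant near $z$.

We choose a direction $u$ in register $j$ with $\|u\|=1$.

- If $\mu_j<0$, take $u=-z_j/\|z_j\|$. The norm decreases at rate one, and $\mu_j$ increases.
- If $\mu_j\ge0$ and $z_j$ is not a multiple of $a$, then $\|z_j\|>\mu_j$. Take $u_h=-a_h$ on the coordinates of largest magnitude, and zero elsewhere. The norm decreases at rate one, and $\mu_j$ is unchanged.
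- If $z_j=\lambda a$ with $\lambda>A_j$, take $u=-a$. The norm decreases at rate one, and the clip remains saturated.
- Otherwise, $z_j=\lambda a$ with $\lambda\ge0$ and $-\ell_j<\lambda<A_j$. Take $u=a$. The norm increases at rate at most one, and the clip increases at rate exactly one.

Each direction is feasible. Each description remains valid for the same $u$ throughout a neighborhood of $z$, because the coordinates attaining a maximum or minimum nearby are among those attaining it at $z$. So term $j$, with its clipping bounds held fixed, decreases at rate at least one.

By Step 6, $g$ decreases along $u$ at rate at least $1/2$ throughout a neighborhood of $z$. Therefore
$$\langle v,u\rangle\le-\tfrac12\quad\text{for all }v\in\partial g(z).\tag{9}$$

**Step 8: transfer to the game.** Apply Lemma 4.2 to $\xi\mapsto g(4\xi-2)$ with $\delta=1$. By Step 5, $r,\gamma\ge n^{-O(1)}$. Let $\theta^\star$ correspond to $z^\star$.

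For $\theta\ne\theta^\star$, equation (9) gives $\langle v,u\rangle\le\gamma(-2+1)=-\gamma$ for all $v\in\partial\varphi(\theta)$. Since $u$ is feasible, every normal vector has nonpositive inner product with $u$. Hence
$$\operatorname{dist}\big(0,\partial\varphi(\theta)+N_\Theta(\theta)\big)\ge\gamma/\sqrt k.$$
Choose $c$ so that $n^{-c}\le r$ and $n^{-c}<\gamma/\sqrt k$, both here and in Step 2. A global minimizer exists and is Clarke stationary. So $\theta^\star$ is the unique global minimizer and the only $n^{-c}$-Clarke stationary point.

Finally, $z_1^\star=a_{2^{m-1}}$. Any toll vector at distance less than $r/4$ from $\theta^\star$ determines the signs of $z_1^\star$, and these signs contain the SVL solution. ∎
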